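\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dom}{{\mathrm{dom}}\,}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cY}{{\mathcal{Y}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cE}{{\mathcal{E}}}
\DeclareMathOperator*{\Min}{minimize\quad}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of linear convergence for random dual coordinate incremental aggregated gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the random dual coordinate incremental aggregated gradient method of Zhang, Dai and Guo for minimizing $\sum_{i\in I}f_i(x_i)+\sum_{j\in J}g_j(\mathcal{A}_jx)$. We derive their dual and primal linear convergence estimates, with the same constants, from one inequality for the block that is actually updated. Neither their auxiliary full update nor their descent-type lemma is needed. The proof covers every stepsize that their argument supports, and larger ones. Their printed stepsize rule has a constant in place of its reciprocal. We correct the rule and show by an example that the theorem is false without a correction.
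\end{abstract}

\section{Introduction}

Consider the separable convex optimization problem
\begin{equation}\label{p}
\Min_{x\in\cE_1} F(x):=\sum_{i\in I}f_i(x_i)+\sum_{j\in J}g_j(\cA_jx),
\end{equation}
where $\cA_jx=\sum_{i\in I}\cA_{ji}x_i$, together with its Fenchel-Rockafellar dual
\begin{equation}\label{d}
\Min_{y\in\cE_2} D(y):=\sum_{i\in I}f_i^*\Big(-\sum_{j\in J}\cA_{ji}^*y_j\Big)+\sum_{j\in J}g_j^*(y_j).
\end{equation}
For large index sets $I$ and $J$, Zhang, Dai and Guo \cite{ZDG} introduced the random dual coordinate incremental aggregated gradient (RDCIAG) method. Each iteration takes a proximal step in one random block $y_j$, using outdated gradients of the terms in the first sum of \eqref{d}. Their main result \cite[Theorem 4.1]{ZDG} gives explicit linear rates for the dual and primal iterates under bounded quadratic growth.

Their proof, the only one we know of, passes through an auxiliary point $\widetilde y^{k+1}$ at which all blocks have been updated. A four-step proposition bounds the expectation of $D(y^{k+1})$ by expanding the smooth part around both $y^k$ and $\widetilde y^{k+1}$ and mixing the two expansions. A descent-type lemma then estimates $D(\widetilde y^{k+1})$. Two more expectations, of the distance to the solution set and of the step length, are computed before a sequence lemma is applied. The alternative of treating the delay as a gradient error is mentioned in \cite[Section 4]{ZDG}, but is set aside because the error appears hard to control.

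In this paper, we show that this alternative gives a much shorter proof. The point is to remove the new iterate from the estimate \emph{before} taking any expectation. If block $j$ is drawn, then the change of the Lyapunov function, plus a multiple of the squared step, is at most a number $T_j$ that is known before the draw. This number involves only the $j$th block of the gradient error. It remains to add up the $T_j$, and their sum is at most $\min D-D(y^k)$ plus a delay term.

The ingredients have earlier sources. Estimating the objective gap and the squared distance together along a coordinate step is Nesterov's technique \cite[Theorem 5]{Nesterov}, which Lu and Xiao \cite{LuXiao} extended to composite problems without delays. Liu and Wright \cite[Theorem 4.1]{LiuWright} obtained the same contraction factor as \cite{ZDG}, for the same Lyapunov function, for asynchronous proximal coordinate descent. Traor\'e, Salzo and Villa \cite{TSV} improved the stepsizes for that method. These two papers also treat the delay as an error. However, they work with the auxiliary full update, and their delays belong to coordinates rather than to component functions. Our inequality \eqref{three} and our closing weighted summation come from the analysis of the proximal incremental aggregated gradient (PIAG) method by Aytekin, Feyzmahdavian and Johansson \cite{AFJ}. For PIAG under growth conditions, which corresponds to $|J|=1$, see \cite{ZDGP} and the sharper dependence on the delay in \cite{FJ}. Our contribution is the combination of these tools that avoids the auxiliary point. No result of these papers is used without proof.

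One qualification is necessary. Because of an algebraic slip, the stepsize rule printed in \cite[Theorem 4.1]{ZDG} contains a constant $c$ where the argument there requires $1/c$, and with that rule the theorem is false in general. We prove both of its conclusions, unchanged, under a condition that follows from the corrected rule. Our condition also follows from the two inequalities that the proof in \cite{ZDG} actually uses.

Section 2 fixes the notation and Section 3 recalls the method. Section 4 proves the theorem and compares the stepsize conditions. Section 5 contains the counterexample to the printed rule, and Section 6 concludes. Two elementary verifications are given in the appendix.

\section{Preliminaries}

Let $\cE_1=\bigoplus_{i\in I}\cE_{1,i}$ and $\cE_2=\bigoplus_{j\in J}\cE_{2,j}$ be finite products of Euclidean spaces, and let $\cA_{ji}:\cE_{1,i}\to\cE_{2,j}$ be linear maps, not all zero. We write $\cA x=(\cA_jx)_{j\in J}$, $f(x)=\sum_if_i(x_i)$ and $g(y)=\sum_jg_j(y_j)$. The optimal value and the solution set of \eqref{d} are $D^*$ and $\cY$. The distance and the projection from $y$ to $\cY$ are $d(y,\cY)$ and $\cP_\cY(y)$, and $\BB_r$ is the closed ball of radius $r$ about the origin. The following assumption is in force throughout, and is implied by the standing assumptions of \cite{ZDG}.

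\begin{assumption}\label{ass}
All $f_i$ and $g_j$ are proper, closed and convex, each $f_i$ is strongly convex with modulus $\mu_i>0$, and $\cY\neq\emptyset$.
\end{assumption}

The \emph{bounded quadratic growth condition with $(r,\sigma)$}, where $r,\sigma>0$, is
\begin{equation}\label{QG}
D(y)-D^*\ge\frac{\sigma}{2}d^2(y,\cY),\quad\forall y\in\BB_r.
\end{equation}

We use three textbook facts about a proper closed convex function $\phi$; see \cite[Chapters 4 and 5]{Beck}. First, $v\in\partial\phi(x)$ if and only if $x\in\partial\phi^*(v)$. Second, if $\phi$ is strongly convex with modulus $\mu$, then $\phi^*$ is finite with a $1/\mu$-Lipschitz gradient, and the minimizer $p$ of $\phi$ satisfies
\begin{equation}\label{sc}
\phi(p)+\frac{\mu}{2}\|p-u\|^2\le\phi(u),\quad\forall u.
\end{equation}
Third, if $\phi$ has an $\ell$-Lipschitz gradient, then
\begin{equation}\label{smooth}
0\le\phi(y)-\phi(z)-\langle\nabla\phi(z),y-z\rangle\le\frac{\ell}{2}\|y-z\|^2,\quad\forall y,z.
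\end{equation}

Put $B_iy:=-\sum_{j}\cA_{ji}^*y_j$ and $h_i(y):=f_i^*(B_iy)$, so that $h:=\sum_ih_i$ is the smooth part of $D$. Let
\[
N_i:=\sum_{j\in J}\|\cA_{ji}\|^2,\qquad L_i:=\frac{N_i}{\mu_i},\qquad L:=\sum_{i\in I}L_i>0.
\]
The next statement is a routine consequence of the chain rule and the optimality conditions.

\begin{proposition}\label{basic}
Problem \eqref{p} has a unique solution $\bar x$. For each $i\in I$, the gradient $\nabla h_i$ is $L_i$-Lipschitz and
\begin{equation}\label{pd}
\|\nabla f_i^*(B_iy)-\bar x_i\|^2\le\frac{N_i}{\mu_i^2}\,d^2(y,\cY),\quad\forall y\in\cE_2.
\end{equation}
\end{proposition}

\section{The RDCIAG method}

Fix a stepsize $\alpha>0$, delays $\tau_k^i\in\{0,\dots,\tau\}$ and a point $y^0$, and set $y^k:=y^0$ for $k<0$. Iteration $k\ge0$ uses the primal point and the aggregated gradient
\[
x_i^k:=\nabla f_i^*(B_iy^{k-\tau_k^i}),\quad i\in I,\qquad\qquad v^k:=\sum_{i\in I}\nabla h_i(y^{k-\tau_k^i})=-\cA x^k.
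\]
It draws $j_k$ uniformly from $J$, independently of the past, and sets
\begin{equation}\label{alg}
y_j^{k+1}:=
\begin{cases}
\displaystyle\arg\min_{y_j\in\cE_{2,j}}\Big\{g_j^*(y_j)+\langle v_j^k,y_j\rangle+\frac{1}{2\alpha}\|y_j-y_j^k\|^2\Big\},& j=j_k,\\[8pt]
y_j^k,& j\ne j_k.
\end{cases}
\end{equation}
We take $y^0\in\dom D$, since otherwise the bounds below are infinite. Then every $y^k$ lies in $\dom D$ and takes finitely many values, so all expectations are finite sums.

\section{Convergence analysis}

The Lyapunov function and the contraction factor are those of \cite{ZDG}:
\[
\Gamma_\alpha(y):=D(y)-D^*+\frac{1}{2\alpha}d^2(y,\cY),\qquad
a:=1-\frac{\alpha\sigma}{|J|(1+\alpha\sigma)}\in(0,1).
\]
We also put $S:=\sum_{t=1}^{\tau}a^{-t}$, which is zero if $\tau=0$.

\subsection{The convergence result}

\begin{theorem}\label{main}
Suppose that \eqref{QG} holds, that $\{y^k\}\subseteq\BB_r$, and that
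\begin{equation}\label{ss}
2\alpha L\Big(1+\frac{\tau S}{|J|}\Big)\le1.
\end{equation}
Then, for all $k\ge0$,
\begin{equation}\label{dualrate}
\EE[\Gamma_\alpha(y^k)]\le a^k\,\Gamma_\alpha(y^0)
\end{equation}
and
\begin{equation}\label{primalrate}
\EE[\|x^k-\bar x\|^2]\le\Big(2\alpha\Gamma_\alpha(y^0)\sum_{i\in I}\sum_{j\in J}\frac{\|\cA_{ji}\|^2}{\mu_i^2}\Big)a^{k-\tau}.
\end{equation}
\end{theorem}

\begin{proof}
Let $w_k:=\|y^{k+1}-y^k\|^2$, which vanishes for $k<0$. For fixed $k\ge0$, write
\[
u:=\cP_\cY(y^k),\qquad e:=\nabla h(y^k)-v^k,\qquad \varphi_j:=g_j^*+\langle v_j^k,\cdot\,\rangle .
\]

\textbf{Step 1: the drawn block.} Let $j=j_k$. Apply \eqref{sc} to the subproblem in \eqref{alg}, and \eqref{smooth} to $h$. Since $y^{k+1}$ and $y^k$ agree outside block $j$, we get
\begin{align*}
\frac{1}{2\alpha}\big(\|y^{k+1}-u\|^2-\|y^k-u\|^2+w_k\big)&\le\varphi_j(u_j)-\varphi_j(y_j^{k+1}),\\
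D(y^{k+1})-D(y^k)&\le\varphi_j(y_j^{k+1})-\varphi_j(y_j^k)+\langle e_j,y_j^{k+1}-y_j^k\rangle+\frac L2w_k.
\end{align*}
Add the two lines, bound the inner product by $\frac{1}{2L}\|e_j\|^2+\frac L2w_k$, and use $d(y^{k+1},\cY)\le\|y^{k+1}-u\|$:
\begin{equation}\label{block}
\Gamma_\alpha(y^{k+1})-\Gamma_\alpha(y^k)+\Big(\frac{1}{2\alpha}-L\Big)w_k\ \le\ T_j:=\varphi_j(u_j)-\varphi_j(y_j^k)+\frac{1}{2L}\|e_j\|^2.
\end{equation}

\textbf{Step 2: the sum over blocks.} By the Cauchy-Schwarz inequality,
\[
\|y^k-y^{k-\tau_k^i}\|^2\le W:=\tau\sum_{t=1}^\tau w_{k-t},\quad i\in I,
\]
and hence $\|e\|^2\le L^2W$. In \eqref{smooth} for $h_i$ with $z=y^{k-\tau_k^i}$, the lower bound at $u$ and the upper bound at $y^k$ give
\begin{equation}\label{three}
\langle\nabla h_i(y^{k-\tau_k^i}),u-y^k\rangle\le h_i(u)-h_i(y^k)+\frac{L_i}{2}W.
\end{equation}
Therefore
\[
\sum_{j\in J}T_j=g^*(u)-g^*(y^k)+\langle v^k,u-y^k\rangle+\frac{\|e\|^2}{2L}\le D^*-D(y^k)+LW.
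\]
Moreover, \eqref{QG} gives $D(y^k)-D^*\ge\frac{\alpha\sigma}{1+\alpha\sigma}\Gamma_\alpha(y^k)$. All the $T_j$ are determined before $j_k$ is drawn, so $\EE[T_{j_k}]=\frac{1}{|J|}\EE[\sum_jT_j]$, and \eqref{block} yields
\begin{equation}\label{rec}
\EE[\Gamma_\alpha(y^{k+1})]-a\,\EE[\Gamma_\alpha(y^k)]\le\frac{L\tau}{|J|}\sum_{t=1}^\tau\EE[w_{k-t}]-\Big(\frac{1}{2\alpha}-L\Big)\EE[w_k].
\end{equation}

\textbf{Step 3: the sum over iterations.} Divide \eqref{rec} by $a^{k+1}$ and sum over $0\le k<K$. The left side telescopes. On the right, $w_s$ occurs as a delayed term only for $k=s+t$ with $1\le t\le\tau$. Thus
\[
a^{-K}\EE[\Gamma_\alpha(y^K)]-\Gamma_\alpha(y^0)\le\Big(\frac{L\tau S}{|J|}+L-\frac{1}{2\alpha}\Big)\sum_{s=0}^{K-1}\frac{\EE[w_s]}{a^{s+1}}\le0
\]
by \eqref{ss}, which proves \eqref{dualrate}. In particular, $\EE[d^2(y^{k-\tau_k^i},\cY)]\le2\alpha a^{k-\tau}\Gamma_\alpha(y^0)$, also when $k-\tau_k^i<0$. Taking $y=y^{k-\tau_k^i}$ in \eqref{pd} and summing over $i$ gives \eqref{primalrate}.
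\end{proof}

\subsection{The stepsize rule}\label{sec:rule}

This subsection only translates \eqref{ss} into the constants of \cite{ZDG}, which are
\begin{gather*}
\ell_i:=\frac{1}{\mu_i}\sqrt{N_i|J|\max_{j\in J}\|\cA_{ji}\|^2},\qquad \beta:=1-\frac1{|J|},\\
\eta_1:=\beta\sum_{i\in I}\ell_i,\qquad
\eta_2:=\frac{|I|(\tau+1)}{2}\max_{i\in I}\ell_i,\qquad c:=\frac{\eta_2}{|J|}.
\end{gather*}
The proof there uses the stepsize through exactly two inequalities:
\begin{equation}\label{used}
\alpha\le\frac{1}{4(\eta_1+\eta_2)},\qquad\frac{c}{1-a}\,\frac{1-a^{\tau+1}}{a^\tau}\le\frac{1}{4\alpha}.
\end{equation}
The second is equivalent to
\[
a^{-\tau}\le1+\frac{\sigma(1-\beta)}{1+\alpha\sigma}\Big(\frac{1}{4c}-\alpha\Big).
\]
In the display before \cite[(4.16)]{ZDG}, the term $\frac1{4c}$ appears as $\frac c4$, and this carries over to the statement of the theorem. To treat both versions at once, consider for $\kappa>0$ the rule
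\begin{equation}\label{rule}
\alpha\le\min\Big\{\frac{z_0}{\sigma},\frac{\kappa}{8},\frac{1}{4(\eta_1+\eta_2)}\Big\},
\qquad\text{where}\quad
\Big(\frac{1+z_0}{1+\beta z_0}\Big)^{\tau}=1+\frac{\kappa\sigma}{8|J|(1+z_0)}.
\end{equation}
For $\tau\ge1$, the left side of this equation increases from $1$ and the right side decreases to $1$, so there is a unique root $z_0>0$. For $\tau=0$ we set $z_0=+\infty$. The \emph{printed rule} is \eqref{rule} with $\kappa=c$, and the \emph{corrected rule} is \eqref{rule} with $\kappa=1/c$.

\begin{proposition}\label{compare}
Each of the following implies \eqref{ss}:
\begin{itemize}
\item[(i)] the inequalities \eqref{used};
\item[(ii)] the corrected rule;
\item[(iii)] the printed rule, provided that $c\le\sqrt2$ or $2\tau\le|J|$.
\end{itemize}
\end{proposition}

Theorem \ref{main} therefore contains the corrected form of \cite[Theorem 4.1]{ZDG}, and its literal form in case (iii). It also admits larger stepsizes. If $2\tau\le|J|$, then Bernoulli's inequality gives
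\begin{equation}\label{bern}
a^\tau\ge1-\frac{\tau}{|J|}\ge\frac12,\qquad\text{so that}\quad S\le2\tau.
\end{equation}
Hence $\alpha=1/(6L)$ satisfies \eqref{ss} whenever $2\le\tau\le\sqrt{|J|}$, whereas \eqref{used} forces $\alpha\le1/(2L(\tau+1))$.

\section{A counterexample to the printed rule}

In this section, we show that the printed rule alone does not imply \eqref{dualrate}. Take $|I|=|J|=1$, $\cE_1=\cE_2=\RR$, $\cA=1$, and
\[
\sigma=59400,\qquad f(x)=\frac{x^2}{200},\qquad g(x)=\frac{x^2}{2\sigma},\qquad\tau=2,\qquad\alpha=\frac1{600}.
\]
The standing assumptions of \cite{ZDG} hold. Since $D(y)=50y^2+\frac\sigma2y^2$, we have $\cY=\{0\}$, and \eqref{QG} holds for every $r$. The constants are
\[
\ell_1=100,\qquad\beta=\eta_1=0,\qquad\eta_2=c=150,\qquad\alpha\sigma=99,\qquad a=\frac1{100}.
\]
For $\kappa=c$, the left and right sides of the equation in \eqref{rule}, evaluated at $99$, equal $10000$ and $11138.5$. Thus $z_0>\alpha\sigma$. Also $\alpha\le c/8$ and $\alpha=1/(4(\eta_1+\eta_2))$, so the printed rule is satisfied.

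Let $y^0=1$ and $\tau_k^1=k\bmod3$. The iteration \eqref{alg} becomes
\[
y^{k+1}=\frac{1}{100}\Big(y^k-\frac16\,y^{3\lfloor k/3\rfloor}\Big),
\]
and stays in $[-1,1]$. We find $y^1=1/120$, then $y^2<0$, and then $q:=y^3<-1/600$. By linearity, $y^{3n}=q^n$. Since $\Gamma_\alpha(y)$ is a positive multiple of $|y|^2$,
\[
\frac{\Gamma_\alpha(y^{3n})}{a^{3n}\,\Gamma_\alpha(y^0)}=(10^6q^2)^n>\Big(\frac{25}{9}\Big)^n,\qquad n\ge1.
\]
So \eqref{dualrate} fails, and no constant factor on its right side would restore it.

\section{Conclusions}

The linear convergence of the RDCIAG method follows from the single inequality \eqref{block}, summed first over blocks and then over iterations. The argument gives the estimates of \cite{ZDG} with their original constants, on a range of stepsizes that includes the corrected form of the original one.

\section*{Appendix: The remaining proofs}

\noindent\textbf{The proof of Proposition \ref{basic}:}
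The Cauchy-Schwarz inequality gives $\|B_i\|^2\le N_i$. Hence $\nabla f_i^*\circ B_i$ is Lipschitz with constant $\sqrt{N_i}/\mu_i$, and $\nabla h_i=B_i^*\circ\nabla f_i^*\circ B_i$ is $L_i$-Lipschitz.

Let $u\in\cY$ and $x:=\nabla f^*(-\cA^*u)$, so that $-\cA^*u\in\partial f(x)$. Optimality of $u$ means $\cA x\in\partial g^*(u)$, that is, $u\in\partial g(\cA x)$. Thus $0\in\partial f(x)+\cA^*\partial g(\cA x)\subseteq\partial F(x)$, and $x$ is the unique minimizer $\bar x$ of the strongly convex function $F$. So $\bar x_i=\nabla f_i^*(B_iu)$ for every $u\in\cY$, and the choice $u=\cP_\cY(y)$ gives \eqref{pd}.\qed

\bigskip

\noindent\textbf{The proof of Proposition \ref{compare}:}
Since $L_i\le\ell_i$, we have $L\le2\eta_2/(\tau+1)$, and so
\[
2\alpha L\Big(1+\frac{\tau S}{|J|}\Big)\le\frac{4\alpha\eta_2+\tau\cdot4\alpha cS}{\tau+1}.
\]
In every case $4\alpha\eta_2\le1$, so it suffices to check that $4\alpha cS\le1$.

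The second inequality in \eqref{used} says that $4\alpha c(1+S)\le1$, which settles (i). Under \eqref{rule}, the relations $a^{-1}=(1+\alpha\sigma)/(1+\beta\alpha\sigma)$ and $\alpha\sigma\le z_0$ give
\[
(1-a)S=a^{-\tau}-1\le\frac{\kappa\sigma}{8|J|(1+\alpha\sigma)}=(1-a)\frac{\kappa}{8\alpha}.
\]
Hence $4\alpha cS\le c\kappa/2$, which settles (ii), and also (iii) when $c\le\sqrt2$. Finally, if $2\tau\le|J|$, then $S\le|J|$ by \eqref{bern}, and $4\alpha cS\le4\alpha\eta_2\le1$.\qed

\end{document}
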